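\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\eps}{\varepsilon}
\newcommand{\dt}{\Delta\tau}

\begin{document}

\title{A Local Step Rule for Network Optimization\\ in $\tilde O(\eps^{-3/4})$ Newton Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Newton methods for network flow are usually stabilized by one stepsize shared by the whole network. Such a stepsize requires global information and is dictated by the worst edge. This work removes the search for it. Flows and prices always take the full step, and each edge repairs its own linearization by a closed-form rule that needs no communication. We show that, for arbitrary convex costs, the duality gap falls to $\eps$ times the product of the total capacity and the price bound after $O(\eps^{-3/4}\log^2(1/\eps))$ Laplacian linear systems. The constant depends on neither the network nor the costs. To our knowledge, all earlier bounds for this problem that are independent of the network size are at least of order $1/\eps$. We prove that order $1/\eps$ is unavoidable for methods that only exchange with neighbors, and for the same Newton steps under a centralized stepsize. As an application, approximate fractional matchings in bounded-degree bipartite graphs are computed in depth $\tilde O(\eps^{-3/4})$ with work nearly linear in the number of edges.
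\end{abstract}

\section{Introduction}

A Newton direction for a network flow problem is the solution of a linear system whose matrix is a weighted graph Laplacian. This structure allows the direction to be approximated by exchanges between neighbors \cite{cdc09,acc11}, or computed by a parallel solver in polylogarithmic depth \cite{PS}. The stepsize has no such structure. Zargham, Ribeiro and Jadbabaie \cite{ZRJ} proposed a local Armijo test as a substitute for the centralized line search. Their nodes still adopt the smallest of the local stepsizes, and their analysis assumes a well-conditioned dual with a Lipschitz Hessian. Recent work likewise drives local stepsizes to agreement \cite{CKS} or backtracks globally \cite{Livne}.

Two questions lie behind this line of work. Can a local step rule do better than the centralized one it replaces? And on arbitrarily large networks, far from the optimum, do Newton directions save any iterations over first-order methods?

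To compare methods, let $U$ be the total capacity and $R$ a bound on the prices, and ask for a duality gap of $\eps RU$. When capacities are comparable, $\eps$ is the average error per edge. Diagonally preconditioned first-order methods need $O(1/\eps)$ iterations \cite{PC}. Area convexity allows a finer normalization of the error at the same rate \cite{Sherman,JT}. The box-constrained Newton method \cite{CMTV}, applied to a smoothed dual, also needs $\tilde O(1/\eps)$ steps. The electrical method of \cite{LRS} for undirected maximum flow has this rate as well when the flow value is of order $U$.

The faster methods depend on the size of the network. With $n$ nodes and $E$ edges, interior point methods take $\tilde O(\sqrt E)$ or $\tilde O(\sqrt n)$ steps \cite{DS,LS}. For unit capacities they take $\tilde O(E^{3/7})$ steps \cite{Madry13,Madry16,CMSV}, or $E^{1/3+o(1)}$ steps if each step solves a nonlinear flow problem \cite{KLS}. The algorithms with almost-linear and near-linear running time \cite{CKLPPS,nearlinear} are sequential.

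This paper answers both questions affirmatively. For every network and all convex costs, we reach the gap $\eps RU$ in
\[
O\big(\eps^{-3/4}\log^2(1/\eps)\big)
\]
Newton steps, with an absolute constant (Theorem \ref{thm:main}). No smoothness or strict convexity is assumed. Each step solves one system whose matrix is a Laplacian of the network plus a diagonal. All other operations are local, and the only global parameters are $R$ and $\eps$.

The closest earlier work is that of M\k{a}dry \cite{Madry13,Madry16} and of Cohen, M\k{a}dry, Sankowski and Vladu \cite{CMSV}, which builds on \cite{CKMST}. From it we take the use of electrical energy as a potential, and of cost perturbations to control that energy. At $\eps=E^{-4/7}$ our count agrees with their $\tilde O(E^{3/7})$. Those methods stay near a central path in a norm summed over all edges and choose their steps from such norms, which is how the size enters. We have no centering steps and no global tests. Edges may violate their constraints, and we bound the total violation. Limiting a Newton update element by element is an old heuristic in circuit simulation \cite{Nagel}.

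We first describe the problem and the Newton direction (Section II), and then the local rule (Section III). The analysis has two parts. (i) The corrections caused by always taking the unit step are bounded by the energy of the steps (Section IV-A). (ii) This energy is bounded by the optimality gap, so every phase halves the gap (Section IV-B). Lower bounds for centralized stepsizes and for first-order methods follow, together with distributed and parallel implementations (Section V).

\section{Network Optimization}

Let $A$ be the $n\times E$ incidence matrix of a directed graph without loops. The column of edge $e=(i,j)$ has $+1$ in row $i$ and $-1$ in row $j$. Parallel edges are allowed. The cost $\phi_e$ is a proper closed convex function that equals $+\infty$ outside an interval of length $u_e$. We call $u_e$ the capacity and set $U=\sum_e u_e$. For an uncapacitated edge, any interval known to contain the optimal flow can be used. Given rates $b\in\mathbb R^n$, the problem is
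\begin{equation}\label{eq:problem}
\text{minimize }\ \sum_e\phi_e(x_e)\qquad\text{subject to }\ Ax=b .
\end{equation}
We write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$. A prime denotes transposition.

\subsection{Dual Formulation}

Fix $R>0$ and define the penalized objective and the dual function
\[
P(x)=\sum_e\phi_e(x_e)+R\|Ax-b\|_1,\qquad
q(\lambda)=\min_x\Big\{\sum_e\phi_e(x_e)+\lambda'(b-Ax)\Big\}.
\]
Let $q^*$ be the maximum of $q$ over $\|\lambda\|_\infty\le R$. Then $q^*\le P(x)$ for all $x$. A pair $(x,\lambda)$ is an \emph{$\eps$-solution} if
\begin{equation}\label{eq:goal}
\|\lambda\|_\infty\le R\qquad\text{and}\qquad P(x)-q(\lambda)\le\eps RU .
\end{equation}
Suppose that \eqref{eq:problem} has value $f^*$ and an optimal multiplier with $\|\lambda^*\|_\infty\le R/2$. Then $q^*=f^*$ and $P(x)\ge f^*+\frac R2\|Ax-b\|_1$. Hence an $\eps$-solution has cost at most $f^*+\eps RU$ and satisfies $\|Ax-b\|_1\le2\eps U$.

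Because our bounds do not depend on the number of edges, a convex cost can be replaced by many parallel linear ones. Let $U_i$ be the total capacity of the edges at node $i$.

\begin{assumption}\label{as:normal}
We have $R=U=1$. Each flow is $x_e=u_ey_e$ with $u_e>0$ and $y_e\in[0,1]$, and its cost is $c_ex_e$ with $|c_e|\le2$. At each node, $U_i>0$ and $|b_i-(Ax)_i|\le U_i$ for all such flows.
\end{assumption}

\begin{lemma}\label{lem:normal}
Every instance can be converted into one satisfying Assumption \ref{as:normal}, with no new adjacencies, so that an $\eps/2$-solution of the new instance gives an $\eps$-solution of the original.
\end{lemma}

\begin{proof}
Divide the costs by $R$. Take a grid $-2=t_0<\dots<t_M=2$ of spacing at most $\eps$. For a given edge let $\xi_m$ minimize $\phi_e(x)-t_mx$. The $\xi_m$ are nondecreasing. Let $\tilde\phi_e$ interpolate $\phi_e$ linearly between them and equal $+\infty$ outside $[\xi_0,\xi_M]$. Then $\tilde\phi_e$ is convex, $\tilde\phi_e\ge\phi_e$, and its slopes lie in $[-2,2]$. If $|t|\le2$ and $t_m$ is the nearest grid point, then every $x$ in the domain of $\phi_e$ satisfies
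\[
\tilde\phi_e(\xi_m)-t\xi_m\le\phi_e(x)-tx+(t_m-t)(\xi_m-x)\le\phi_e(x)-tx+\eps u_e/2 .
\]
So the gap of a pair under $\phi$ exceeds its gap under $\tilde\phi$ by at most $\eps U/2$.

Subtract $\xi_0$ from the flow, adjust $b$, and make each linear piece a parallel edge. Up to a constant common to $P$ and $q$, this leaves $q$ unchanged, and adding up the parallel flows does not increase $P$. The total capacity does not increase.

Now $(Ax)_i$ ranges over an interval of length $U_i$. Replace $b_i$ by the nearest point $\hat b_i$ of that interval. This lowers $P$ by $\|b-\hat b\|_1$ and $q$ by $\lambda'(b-\hat b)$. Where $b_i\ne\hat b_i$, moving $\lambda_i$ to $\operatorname{sign}(b_i-\hat b_i)$ does not decrease the new $q$. After these moves the old and new gaps are equal. Finally, delete the nodes with $U_i=0$ and, if any edges remain, rescale the flows so that $U=1$.
\end{proof}

Assumption \ref{as:normal} is in force until Theorem \ref{thm:main}. The algorithm is invariant under a common scaling of $u$ and $b$, so the nodes need not know $U$. The function $q$ is a minimum of affine functions with gradients $b-Ax$, and is therefore $U_i$-Lipschitz in $\lambda_i$. In particular $q^*-q(0)\le\sum_iU_i=2$.

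\subsection{The Newton Direction}

The method runs in phases. A phase receives prices $\bar\lambda\in[-1,1]^n$ and a number $\gamma\in(0,2]$ with $q^*-q(\bar\lambda)\le\gamma$. It follows the optimum while a box of allowed prices grows from the point $\bar\lambda$ to $[-1,1]^n$.

To represent the box, attach to node $i$ two \emph{boundary edges} of capacity $2U_i$, one leaving $i$ and one entering $i$. Their other end is a ground with price zero and no conservation constraint. Their unit costs depend on a parameter $\tau\in[0,1]$ and are, respectively,
\[
\bar\lambda_i+\tau(1-\bar\lambda_i)\qquad\text{and}\qquad-\bar\lambda_i+\tau(1+\bar\lambda_i).
\]
At $\tau=1$ both costs equal $1$, which reproduces the penalty in $P$. Let $\bar A$ be the enlarged incidence matrix. The enlarged cost vector is $c(\tau)=c(0)+\tau h$, where $0\le h_e\le2$ and $h_e=0$ on the original edges. Within a phase, sums over edges include the boundary edges, so that $\sum_eu_e=9$. The vector of reduced costs is $\rho=c(\tau)-\bar A'\lambda$.

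Each edge has two \emph{sides}, corresponding to the constraints $y_e\ge0$ and $y_e\le1$. A side stores a slack $s>0$ and a multiplier $z>0$. Ideally the two sides of edge $e$ satisfy
\begin{equation}\label{eq:ideal}
s_1=y_e,\qquad s_2=1-y_e,\qquad z_1-z_2=\rho_e .
\end{equation}
When $\tau$ increases by $\dt$, the primal-dual Newton step preserves flow conservation and \eqref{eq:ideal}, and keeps each product $sz$ fixed to first order. Define
\[
r_e=\frac{z_1}{s_1}+\frac{z_2}{s_2},\qquad w_e=\frac{u_e}{r_e},\qquad
Q(d)=\sum_ew_e\big(h_e-(\bar A'd)_e\big)^2 .
\]
The Newton direction $d^*$ is the minimizer of $Q$. It solves
\begin{equation}\label{eq:newton}
Hd^*=g,\qquad H=\bar A\operatorname{diag}(w)\bar A',\qquad g=\bar A\operatorname{diag}(w)h .
\end{equation}
The matrix $H$ is a weighted Laplacian of the original network plus a positive diagonal. Given a direction $d$, put $v=h-\bar A'd$. The step is
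\begin{equation}\label{eq:step}
\Delta\lambda=\dt\,d,\qquad \Delta y_e=-\dt\,\frac{v_e}{r_e},\qquad
a_1=\frac{\Delta y_e}{s_1},\qquad a_2=-\frac{\Delta y_e}{s_2}.
\end{equation}
The number $a$ is the \emph{relative step} of a side. The linearized equations ask that side to make the update
\begin{equation}\label{eq:linear}
(s,z)\ \longleftarrow\ \big((1+a)s,\ (1-a)z\big).
\end{equation}
This changes $z_1-z_2$ by $-r_e\Delta y_e=\dt\,v_e$, which is exactly the change in $\rho_e$. Moreover,
\begin{equation}\label{eq:split}
|z_1a_1|+|z_2a_2|=\dt\,|v_e|,\qquad s_1z_1a_1^2+s_2z_2a_2^2=\dt^2\,v_e^2/r_e .
\end{equation}
In electrical terms, the sides are two conductances $s/z$ in series, and $sza^2$ is the \emph{energy} that the step dissipates in a side.

\section{Distributed Step Rule}

A centralized line search shortens the step until $|a|<1$ on every side, so that \eqref{eq:linear} keeps all variables positive. We instead fix the increments $\dt$ in advance and let each side replace \eqref{eq:linear} by an update that is defined for every real $a$. The parameters of a phase are
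\begin{equation}\label{eq:par}
\mu=\frac\gamma{256},\qquad L=\ln\frac1\mu,\qquad\kappa=\mu^{1/4},\qquad
\delta=\frac{\mu^{3/4}}{2^{15}L},\qquad T=\Big\lceil\frac L{\ln(1+\delta)}\Big\rceil .
\end{equation}
Note that $L\ge4$ and $\delta\le\kappa\le1/2$. The constants have not been optimized.

\begin{algorithm}[Local rule]\label{alg:local}
Given the state $(s,z)$ of a side and its relative step $a$:
\begin{itemize}
\item[(i)] \textbf{if} $a>\kappa$, set $(s,z)\leftarrow\big((1+a)s,\ (1+a)z\big)$;
\item[(ii)] \textbf{else if} $a\ge-1/2$ and $z\le s$, set $(s,z)\leftarrow\big((1+a)s,\ z/(1+a)\big)$;
\item[(iii)] \textbf{else} set $(s,z)\leftarrow\big(s/(1-a),\ (1-a)z\big)$.
\end{itemize}
Then apply the safeguard $z\leftarrow\max(z,\mu s/4)$.
\end{algorithm}

For moderate $a$, the larger variable follows \eqref{eq:linear} and the smaller one keeps the product fixed. Case (i) freezes a conductance that would otherwise grow quickly. When $a<-1/2$, the flow uses up more than half of the slack and may pass its bound. We then say that the side \emph{overshoots}. Case (iii) responds by cutting the conductance of that side.

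\begin{algorithm}[One phase]\label{alg:phase}
Given $\bar\lambda$ and $\gamma$, let $\tau_k=(1+\delta)^{k-T}$ and $\dt_k=\tau_{k+1}-\tau_k=\delta\tau_k$.
\begin{itemize}
\item[1)] Set $\lambda_0=\bar\lambda$. On each original edge choose $y_e\in(0,1)$ with $\mu/y_e-\mu/(1-y_e)=\rho_e$. With $x$ the resulting flow, give the leaving and entering boundary edges of node $i$ the values $y_e=\frac12\pm\frac{b_i-(Ax)_i}{4U_i}$, respectively. On every edge set $s_1=y_e$, $s_2=1-y_e$ and $z_j=\mu/s_j$.
\item[2)] For $k=0,\dots,T-1$: solve \eqref{eq:newton} to the accuracy
\begin{equation}\label{eq:acc}
\|d_k-d_k^*\|_\infty\le\delta\mu^2/72 ,
\end{equation}
add the full steps \eqref{eq:step} to $\lambda$ and $y$, and run Algorithm \ref{alg:local} on every side.
\item[3)] Clip each $y_e$ to $[0,1]$ and each price to $[-1,1]$. Return the flows on the original edges and the prices.
\end{itemize}
\end{algorithm}

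In step 2 the variables $y_e$ may leave $[0,1]$, and the relations \eqref{eq:ideal} may fail. The algorithm never tests or restores them.

\section{Analysis}

Fix a phase. Let $x_k$, with entries $u_ey_e$, be the flow on all edges before step $k$, and let $Q_k$ be the quadratic used in that step. The initialization gives $\bar Ax_0=b$. We will often use $\tau_0\le\mu$, $\dt_k\le\delta$ and $\sum_k\dt_k\le1$. The first lemma collects pointwise bounds. Part (b) rests on the maximum principle, and it is where the network structure is essential.

\begin{lemma}\label{lem:basic}
The following hold throughout the phase.
\begin{itemize}
\item[(a)] Every side has $sz\ge\mu$, $z/s\ge\mu/4$ and $z\ge\mu/2$. Hence $\sum_ew_e\le18/\mu$.
\item[(b)] $\|d_k^*\|_\infty\le2$, $\|d_k\|_\infty\le3$, $\|\lambda_k\|_\infty\le4$ and $\|\rho\|_\infty\le9$. In step $k$, every side has $|za|\le5\dt_k$.
\item[(c)] $Q_k(d_k)\le\min Q_k+\delta\mu$ and $\|\bar A(x_{k+1}-x_k)\|_1\le\mu\dt_k$. Hence $\|\bar Ax_k-b\|_1\le\mu$.
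\end{itemize}
\end{lemma}

\begin{proof}
(a) Initially $sz=\mu$ and $z/s\ge\mu$. Algorithm \ref{alg:local} never decreases $sz$, and the safeguard enforces $z/s\ge\mu/4$. Multiplying the two bounds gives $z\ge\mu/2$. Finally, $r_e\ge\mu/2$ and $\sum_eu_e=9$.

(b) Row $i$ of \eqref{eq:newton} expresses the $i$th entry of $d^*$ as a weighted average of the entries at the neighbors of $i$ and of the two numbers $\pm1-\bar\lambda_i\in[-2,2]$. The last two have positive weight. Applying this at a largest and at a smallest entry gives $\|d^*\|_\infty\le2$. By \eqref{eq:acc}, $\|d_k\|_\infty\le3$ and $\|v\|_\infty\le5$. The bound on $|za|$ follows from \eqref{eq:split}. Initially $\|\lambda_0\|_\infty\le1$ and $\|\rho\|_\infty\le4$. Summing the increments gives the other two bounds.

(c) Write $d_k=d_k^*+\xi$ with $\|\xi\|_\infty\le\eta=\delta\mu^2/72$. By (a),
\[
Q_k(d_k)-\min Q_k=\xi'H\xi\le4\eta^2\sum_ew_e\le\delta\mu,\qquad
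\|H\xi\|_1\le4\eta\sum_ew_e\le\mu .
\]
By \eqref{eq:step}, $\bar A(x_{k+1}-x_k)=\dt_k(Hd_k-g)=\dt_kH\xi$.
\end{proof}

Next we measure the departure from \eqref{eq:linear}. Let $(\hat s,\hat z)$ be the state of a side after (i)--(iii) and before the safeguard. Its \emph{correction} in that step is
\[
\big[\hat s-(1+a)s\big]+\big[\hat z-(1-a)z\big]+\big[\hat s\hat z-sz\big].
\]
The three brackets are nonnegative, with the following values:
\begin{equation}\label{eq:table}
\begin{array}{c|ccc}
\text{case}&\text{slack}&\text{multiplier}&\text{product}\\ \hline
\text{(i)}&0&2az&(2a+a^2)sz\\
\text{(ii)}&0&za^2/(1+a)&0\\
\text{(iii)}&sa^2/(1-a)&0&0
\end{array}
\end{equation}
Let $W_e$ be the sum of the corrections over both sides of $e$ and all $T$ steps, and let $W=\sum_eu_eW_e$. This one quantity controls both the capacity violations and complementary slackness.

\begin{lemma}\label{lem:cs}
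At every time $k=0,\dots,T$, with $\tilde y_e$ denoting $y_e$ clipped to $[0,1]$,
\[
\sum_eu_e|y_e-\tilde y_e|\le W,\qquad\sum_eu_e\big(\rho_e\tilde y_e+\rho_e^-\big)\le58\mu+9W .
\]
\end{lemma}

\begin{proof}
The differences $s_1-y_e$ and $s_2-(1-y_e)$ are the accumulated slack corrections. They are nonnegative and their sum is at most $W_e$. Since the slacks are positive,
\[
|y_e-\tilde y_e|\le W_e,\qquad\tilde y_e\le s_1,\qquad1-\tilde y_e\le s_2,\qquad s_1+s_2\le1+W_e .
\]
This proves the first claim.

The term $\rho_e\tilde y_e+\rho_e^-$ equals $\rho_e\tilde y_e$ if $\rho_e\ge0$, and $|\rho_e|(1-\tilde y_e)$ otherwise. If $W_e>1$, it is at most $|\rho_e|\le9W_e$. If $W_e\le1$, both slacks stay below $2$. Then $\hat z\ge\mu/\hat s\ge\mu\hat s/4$ in every step, so the safeguard never acts on $e$. For either sign of $\rho_e$, the term is at most
\[
s_1z_1+s_2z_2+|\rho_e-z_1+z_2| .
\]
Since \eqref{eq:linear} would preserve $\rho_e-z_1+z_2$, this expression exceeds its initial value by at most $W_e$.

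On an original edge the initial value is $2\mu$. On a boundary edge, initially $y_e\in[\frac14,\frac34]$ and $0\le\rho_e=\tau_0h_e\le2\mu$, so the initial value is at most $2\mu+2\mu+\frac83\mu\le7\mu$. The two kinds of edges have total capacities $1$ and $8$, which gives $58\mu$.
\end{proof}

\subsection{The Cost of Unit Stepsizes}

By \eqref{eq:split}, the energy of step $k$ is
\[
J_k=\sum_{\text{sides}}u_e\,sza^2=\dt_k^2\,Q_k(d_k).
\]
Let $J=\sum_{k<T}J_k$. A single overshoot can cause a correction of order $1/\mu$ times its energy, and using only this estimate would lead to $1/\eps$ steps. The next theorem shows that the ratio over a whole phase is much smaller.

\begin{theorem}\label{thm:unit}
The total correction in Algorithm \ref{alg:phase} satisfies
\[
W\le42\,\mu^{-3/4}J+\mu .
\]
\end{theorem}

\begin{proof}
We first compare each correction in \eqref{eq:table} with the energy $sza^2$ of its side, using Lemma \ref{lem:basic}.

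In case (i) we have $sza^2\ge\mu\kappa^2=\mu^{3/2}$, while $2az\le10\delta\le10\mu^{3/4}$. Also $(2a+a^2)sz\le(3/\kappa)sza^2$. So the correction is at most $13\mu^{-3/4}sza^2$.

In case (ii) we have $s\ge z$, so $s\ge\sqrt\mu$. The correction is at most $2za^2\le2\mu^{-1/2}sza^2$. In case (iii) without overshoot we have $z>s$, so $z\ge\sqrt\mu$. The correction is at most $2sa^2\le2\mu^{-1/2}sza^2$.

For an overshoot, $z\ge\mu/2$ shows that the correction is at most $sa^2\le(2/\mu)sza^2$. Let $J_k^o$ be the part of $J_k$ due to overshooting sides, and let $J^o=\sum_{k<T}J^o_k$. We have shown that
\begin{equation}\label{eq:W1}
W\le13\mu^{-3/4}J+(2/\mu)J^o .
\end{equation}

It remains to show that overshoots carry only a fraction of order $\kappa$ of the energy. Let $\theta$ be the factor by which a step, including the safeguard, multiplies the conductance $s/z$ of a side. Before the safeguard the factors in the three cases are $1$, $(1+a)^2$ and $(1-a)^{-2}$. The safeguard can only lower them. Since $\kappa\le1/2$,
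\[
\theta\le(1-\kappa)^{-2}\le1+6\kappa\quad\text{always},\qquad\theta\le4/9\quad\text{for an overshoot}.
\]
Now evaluate the new quadratic at the old direction. The new resistance of edge $e$ is $\sum_jz_j/(\theta_js_j)$. By \eqref{eq:split} and the Cauchy--Schwarz inequality,
\[
\frac{\dt_k^2\,v_e^2}{\sum_jz_j/(\theta_js_j)}
=\frac{\big(\sum_j|z_ja_j|\big)^2}{\sum_jz_j/(\theta_js_j)}
\le\sum_j\theta_j\,s_jz_ja_j^2 .
\]
Multiplying by $u_e$ and summing gives $\dt_k^2Q_{k+1}(d_k)\le(1+6\kappa)J_k-\frac59J_k^o$. Lemma \ref{lem:basic}(c) gives $Q_{k+1}(d_{k+1})\le Q_{k+1}(d_k)+\delta\mu$. As $\dt_{k+1}=(1+\delta)\dt_k$, we obtain
\begin{equation}\label{eq:pot}
\frac{J_{k+1}}{(1+\delta)^2}\le(1+6\kappa)J_k-\frac59J_k^o+\delta\mu\,\dt_k^2 .
\end{equation}
This also holds for $k=T-1$ if we set $J_T=0$. Sum \eqref{eq:pot} over $k$, using $1-(1+\delta)^{-2}\le2\delta\le2\kappa$ and $\sum_k\dt_k^2\le\delta$, to get
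\[
\tfrac59J^o\le8\kappa J+J_0+\delta^2\mu .
\]
Since $Q_0(0)\le4\sum_ew_e\le72/\mu$ and $\dt_0\le\delta\mu$, Lemma \ref{lem:basic}(c) gives $J_0\le73\delta^2\mu$. With $\kappa/\mu=\mu^{-3/4}$ it follows that
\[
(2/\mu)J^o\le29\mu^{-3/4}J+267\delta^2 .
\]
By \eqref{eq:par}, $267\delta^2\le\mu$. Substituting into \eqref{eq:W1} completes the proof.
\end{proof}

The proof explains the exponent. We show next that $J$ is of order $\delta\mu$, up to a logarithm. Freezing conductances in case (i) then costs about $(\delta/\kappa)^2$, and overshoots cost about $\kappa\delta$. Keeping both below $\mu$ leads to $\kappa=\mu^{1/4}$ and $\delta\approx\mu^{3/4}$.

\subsection{Strict Decrease of the Gap}

For any $\lambda$ and $\tau$, with reduced costs $\rho$, let $\Psi(\lambda,\tau)=\lambda'b-\sum_eu_e\rho_e^-$. This is the dual function of the enlarged network. Every flow with entries $x_e=u_ey_e$, feasible or not, satisfies
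\begin{equation}\label{eq:id}
c(\tau)'x=\Psi(\lambda,\tau)+\sum_eu_e\big(\rho_ey_e+\rho_e^-\big)+\lambda'(\bar Ax-b).
\end{equation}
Boundary edges have zero reduced cost at $(\bar\lambda,0)$, so $\Psi(\bar\lambda,0)=q(\bar\lambda)$. Let $\tilde\lambda$ denote $\lambda$ clipped to $[-1,1]^n$. Because $h\ge0$ and $q$ is $U_i$-Lipschitz in $\lambda_i$, for $\tau\le1$ we have
\begin{equation}\label{eq:psi}
\Psi(\lambda,\tau)\le\Psi(\lambda,1)=q(\lambda)-\sum_i2U_i\big(|\lambda_i|-1\big)^+\le q(\tilde\lambda)\le q^* .
\end{equation}

\begin{lemma}\label{lem:energy}
If $q^*-q(\bar\lambda)\le\gamma$, then $J\le\delta L\,(3\gamma+28W)$.
\end{lemma}

\begin{proof}
Let $F_k=h'x_k$. Apply \eqref{eq:id} to $x_k$ at $(\lambda_k,\tau_k)$. Replacing $y$ by $\tilde y$ changes the middle sum by at most $9W$. Lemmas \ref{lem:basic} and \ref{lem:cs} and inequality \eqref{eq:psi} therefore give
\[
c(\tau_k)'x_k\le q^*+58\mu+18W+4\mu .
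\]
Apply \eqref{eq:id} again at $(\bar\lambda,0)$. There the reduced costs are at most $4$ in magnitude, and the middle sum is nonnegative at $\tilde y$. Hence
\[
c(0)'x_k\ge q(\bar\lambda)-4W-\mu .
\]
Subtracting the two inequalities yields
\begin{equation}\label{eq:F}
\tau_kF_k\le\gamma+63\mu+22W\le2\gamma+22W .
\end{equation}
Also $F_T\ge-2W$, because $0\le h_e\le2$ and $\tilde y\ge0$.

By \eqref{eq:step} and Lemma \ref{lem:basic},
\[
J_k=-\dt_k\,(h-\bar A'd_k)'(x_{k+1}-x_k)\le\delta\tau_k(F_k-F_{k+1})+3\mu\,\dt_k^2 .
\]
Summation by parts gives
\[
\sum_{k=0}^{T-1}\tau_k(F_k-F_{k+1})=\tau_0F_0+\frac\delta{1+\delta}\sum_{k=1}^{T-1}\tau_kF_k-\tau_{T-1}F_T .
\]
We have $(T-1)\delta/(1+\delta)\le(T-1)\ln(1+\delta)\le L$. With \eqref{eq:F} this shows that
\[
J\le\delta\big[(1+L)(2\gamma+22W)+2W+3\mu\big].
\]
The claim follows from $L\ge4$.
\end{proof}

Theorem \ref{thm:unit} bounds the corrections by the energy, and Lemma \ref{lem:energy} bounds the energy by the gap and the corrections. Our choice of $\delta$ makes the two bounds close on each other.

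\begin{theorem}\label{thm:decrease}
If $q^*-q(\bar\lambda)\le\gamma\le2$, then Algorithm \ref{alg:phase} returns a pair $(x,\lambda)$ with $P(x)-q(\lambda)\le\gamma/2$.
\end{theorem}

\begin{proof}
Since $\delta L=2^{-15}\mu^{3/4}$ and $\gamma=256\mu$, Theorem \ref{thm:unit} and Lemma \ref{lem:energy} give
\[
W\le42\cdot2^{-15}\,(768\mu+28W)+\mu\le2\mu+W/25 .
\]
As $W$ is a finite sum, it follows that $W\le3\mu$.

Let $\tilde x$ be the final clipped flow on all edges. By Lemmas \ref{lem:basic} and \ref{lem:cs}, $\|\bar A\tilde x-b\|_1\le\mu+2W$. Boundary edges cost $1$ at $\tau=1$, so the returned flow satisfies $P(x)\le c(1)'\tilde x+\|\bar A\tilde x-b\|_1$. Apply \eqref{eq:id} to $\tilde x$ at $(\lambda_T,1)$, and use \eqref{eq:psi}, Lemma \ref{lem:cs} and $\|\lambda_T\|_\infty\le4$. The result is
\[
P(x)\le q(\tilde\lambda_T)+58\mu+9W+5(\mu+2W)\le q(\tilde\lambda_T)+120\mu .
\]
The returned prices are $\tilde\lambda_T$, and $120\mu<\gamma/2$.
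\end{proof}

Repeating the phase gives the main result, which we state for the general problem of Section II.

\begin{theorem}\label{thm:main}
Consider any directed network, any rates $b$, any proper closed convex costs with bounded domains, and any $R>0$. For $\eps\in(0,1/2]$, an $\eps$-solution in the sense of \eqref{eq:goal} is obtained after at most
\[
C\,\eps^{-3/4}\log^2(1/\eps)
\]
linear systems of the form \eqref{eq:newton}, each solved to the accuracy \eqref{eq:acc}. The constant $C$ is absolute. Every other operation involves only one node and its incident edges.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:normal} and start from $\bar\lambda=0$, $\gamma=2$. After each phase, let $\bar\lambda$ be the returned prices and halve $\gamma$. Since $q^*\le P(x)$, Theorem \ref{thm:decrease} maintains $q^*-q(\bar\lambda)\le\gamma$. Stop after the first phase with $\gamma\le\eps$. Its output is an $\eps/2$-solution of the converted instance. A phase solves $T=O(\gamma^{-3/4}\log^2(256/\gamma))$ systems, and the sum over the phases is within a constant factor of its last term.
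\end{proof}

\section{Comparisons and Implementation}

\subsection{Centralized Stepsizes and First-Order Methods}

The gain over $1/\eps$ needs the local rule as well as the direction. Consider the \emph{centralized variant} of Algorithm \ref{alg:phase}. It has the same initialization and Newton equations, but uses the update \eqref{eq:linear}. It may choose every $\dt_k$ with full knowledge of the instance, provided that all slacks and multipliers stay positive.

\begin{proposition}\label{prop:central}
For every $\gamma\in(0,1/2]$ there is an instance satisfying Assumption \ref{as:normal}, with $q^*-q(0)\le\gamma$, on which the centralized variant started at $\bar\lambda=0$ needs $\Omega(1/\gamma)$ steps to reach gap $\gamma/2$.
\end{proposition}

\begin{proof}
Take two nodes, $b=(\gamma,-\gamma)$, and parallel edges from the first node to the second. One edge has cost $1$ and capacity $1-\gamma/8$. The others have costs $0,\mu,2\mu,\dots,\lceil1/\mu\rceil\mu$ and total capacity $\gamma/8$. As a function of the price difference $t$,
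\[
q(t)=\gamma t-\sum_eu_e(t-c_e)^+ .
\]
Thus $q(0)=0$ and $7\gamma/8\le q^*\le\gamma$. A gap of $\gamma/2$ requires $t\ge3/8$, both after and before clipping.

Under \eqref{eq:linear}, the relations \eqref{eq:ideal} hold exactly on these edges and the products $sz$ never exceed $\mu$. One slack is at least $1/2$, so one multiplier is at most $2\mu$, and $z_1+z_2\le|\rho_e|+4\mu$. Positivity forces $|a_1|,|a_2|<1$. By \eqref{eq:split}, a step therefore changes $t$ by less than $\min_e|c_e-t|+4\mu$. While $t<3/8$, each step raises $t^+$ by less than $5\mu$. At least $3/(40\mu)$ steps are needed.
\end{proof}

This proposition concerns the steps \eqref{eq:step} and not interior point methods in general. The next one is the standard distance argument. It applies to every method that makes one exchange with neighbors per iteration.

\begin{proposition}\label{prop:hop}
Suppose that a deterministic method returns an $\eps$-solution of every instance, and that the flow it assigns to an edge depends only on data within $N$ hops of the endpoints. Then $N\ge(1/\eps-3)/2$.
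\end{proposition}

\begin{proof}
Take a path of $2N+3$ edges with flows in $[-1,1]$, zero costs and $R=1$. Put rates $\pm1$ at its two ends, in either order. In both instances $q^*=0$, and the middle edge receives the same flow. In one of them this flow differs from the required value by at least $1$. Each half of the path then has imbalance at least $1$, so $2\le P(x)\le\eps U=2\eps(2N+3)$.
\end{proof}

\subsection{Computing the Direction}

The linear systems are well conditioned after diagonal scaling, whatever the network.

\begin{lemma}\label{lem:res}
Throughout a phase, $\mu/2\le r_e\le450/\mu$ for every edge.
\end{lemma}

\begin{proof}
The lower bound is Lemma \ref{lem:basic}(a). Initially $z\le5$ on every side, so $\sqrt{z/s}\le5/\sqrt\mu$. Cases (i)--(iii) multiply $\sqrt{z/s}$ by at most $1+2|a|$. They therefore raise it by at most $2|za|/\sqrt{sz}\le10\dt_k/\sqrt\mu$. When the safeguard acts it sets $z/s=\mu/4$, which is at most the value before the step. Hence $z/s\le225/\mu$ at all times.
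\end{proof}

Split $H=D-B$, with $D$ the diagonal of $H$. The Accelerated Dual Descent approximation \cite{acc11} of the direction is
\[
d^{(N)}=\sum_{m=0}^N(D^{-1}B)^mD^{-1}g,\qquad\text{with}\qquad d^*-d^{(N)}=(D^{-1}B)^{N+1}d^* .
\]
By Lemma \ref{lem:res}, the boundary edges at node $i$ have total weight at least $4U_i\mu/450$, and its original edges have total weight at most $2U_i/\mu$. So the row sums of $D^{-1}B$ are at most $(1+\mu^2/225)^{-1}$, and \eqref{eq:acc} holds with $N=O(\mu^{-2}\log(1/\mu))$. The whole method can thus run without any global communication and without knowledge of the connectivity.

By Proposition \ref{prop:hop}, no implementation can use fewer than order $1/\eps$ exchanges between neighbors. The saving in Newton steps becomes a saving in time when the systems are solved in parallel. We use the randomized solver of Peng and Spielman \cite{PS}. For a positive definite, symmetric, diagonally dominant $H$ with $m$ nonzero entries and condition number $K$, it returns $d$ with $\|d-d^*\|_H\le\zeta\|d^*\|_H$. Its depth is polylogarithmic in $m$, $K$ and $1/\zeta$, and its work is $m$ times such a factor. Below we count arithmetic operations, and $\tilde O$ hides powers of $\log(E/\eps)$.

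\begin{corollary}
In a bipartite graph with $E$ edges and weights in $[0,1]$, a fractional matching whose weight is within $\eps E$ of the maximum can be computed, with high probability, in depth $\tilde O(\eps^{-3/4})$ and work $\tilde O(E\eps^{-3/4})$. For unit weights and bounded degree, the same bounds give a $(1-\eps)$-approximation.
\end{corollary}

\begin{proof}
Discard isolated vertices. Direct the edges from left to right, with costs equal to minus their weights. Add a hub with zero-cost edges to all left vertices and from all right vertices. Take flows in $[0,1]$, $b=0$ and $R=1$, so that $U\le3E$. The costs are linear and need no subdivision.

If $\nu$ is the maximum weight of a matching, an $\eps/3$-solution has $P(x)\le-\nu+\eps E$. The load of a vertex exceeds $1$ by at most its imbalance. Divide each flow by the larger of its two endpoint loads, if that exceeds $1$. This gives a fractional matching and loses weight at most $\|Ax\|_1$, so the remaining weight is at least $-P(x)\ge\nu-\eps E$.

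By Lemma \ref{lem:res}, the condition number of $H$ is polynomial in $E/\eps$, so an inverse polynomial $\zeta$ ensures \eqref{eq:acc}. Theorem \ref{thm:main} gives the bounds. With unit weights and maximum degree $\Delta$ we have $\nu\ge E/\Delta$, which gives the last claim.
\end{proof}

The first-order methods of \cite{Sherman,JT} take depth $\tilde O(1/\eps)$ and work $\tilde O(E/\eps)$ on these graphs. The corollary improves both.

\section{Conclusion}

The line search in a Newton method for network flow can be replaced by a rule that each edge applies on its own. The resulting method solves every convex-cost flow problem to accuracy $\eps$ in $O(\eps^{-3/4}\log^2(1/\eps))$ linear systems, regardless of the size of the network. The same steps under a centralized stepsize can require order $1/\eps$. Local step control is therefore faster in the worst case than its centralized counterpart.

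Two questions remain open. We do not know whether the exponent $3/4$ can be lowered. Also, our error is measured against the total capacity, so the result gives no improvement for dense problems, such as optimal transport, in which most of the capacity is unused. Replacing $U$ by the total optimal flow would cover them.

\end{document}
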